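# A Short Analysis of First-Fit for Fixed Order Scheduling with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with processing times and deadlines are to be scheduled on as few machines as possible, with every machine following one prescribed order. Berger, Rouhani and Schröder proved that first-fit is a 2-approximation if the order has non-increasing slacks, non-decreasing slacks, or non-increasing deadlines. We replace their three inductive proofs by one short counting argument, which gives the bound $2\,OPT-1$. This bound is attained in each of the three cases. We also give short proofs of their guarantees for unit processing times and for $OPT\le 3$. For arbitrary orders, we show that the ratio of first-fit is unbounded and that a different algorithm is a 4-approximation.

## 1. Introduction

Machine minimization asks how many identical machines are needed to process a set of jobs within their time windows. The problem contains bin packing and is therefore NP-hard. Cieliebak et al. [4] studied its complexity and approximability, and Yu and Zhang [6] gave a 2-approximation for jobs with a common release time.

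In some systems, such as queues with several servers, the scheduler chooses the machine of each job but cannot reorder the jobs on a machine. Bosman et al. [2] studied this restriction for the total weighted completion time. Berger, Rouhani and Schröder [1] studied it for machine minimization with a common release time. Their main result is that first-fit opens fewer than $2\,OPT$ machines if the order has non-increasing slacks, non-decreasing slacks, or non-increasing deadlines, and that the factor 2 is tight in the first two cases [1, Theorems 2–4]. We know of no other proof of this result.

This paper gives a simpler one. The proofs in [1] set aside one job from each optimal machine and compare the remaining loads with the loads of the first-fit machines that hold none of these jobs. We keep this idea. In [1] it is carried out separately for each class, inside an induction on $OPT$. For the two non-increasing classes, the induction hypothesis is applied to subinstances to locate the jobs set aside, and an assignment between the machines of the two schedules is then constructed. Two changes remove these steps.

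* We sort the optimal machines by remaining load and compare only a final segment of this list. No induction or assignment argument is then needed.
* We set aside a *longest* job on all optimal machines but one. The three classes then differ in a single line.

The other guarantees of [1] also have short proofs. An invariant replaces the exchange argument for unit processing times. The bound $FF\le OPT(OPT+1)/2$, valid for every order, replaces the case analyses for $OPT\le 2$ and $OPT\le 3$. The same invariant, combined with a chain partition, improves the $O(\log n)$-approximation for arbitrary orders to a 4-approximation. Finally, [1] leaves open whether first-fit is a 2-approximation for every order, and we show that it is not.

Section 2 fixes the notation. Section 3 presents the results; the main proof is in Section 3.2 and depends only on Section 2. Section 4 concludes, and Appendix A contains the two proofs on first-fit for general instances.

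## 2. Preliminaries

An instance $I$ consists of jobs $1,\dots,n$, numbered in the fixed order. Job $j$ has an integer processing time $p_j>0$, an integer deadline $d_j\ge p_j$, and *slack* $\lambda_j=d_j-p_j$. The supply of identical machines $1,2,\dots$ is unlimited. Each machine processes its jobs in increasing order, from time 0, without idle time or preemption. A schedule is *feasible* if every job $j$ finishes by time $d_j$, or equivalently starts by time $\lambda_j$. Deleting jobs preserves feasibility.

The *load* of a machine is the total processing time of its jobs, and a machine is *open* if it has a job. Let $OPT(I)$ be the least number of open machines in a feasible schedule. We fix a schedule attaining it and call its open machines the *optimal machines*. We write $\tau^*(j)$ for the optimal machine of job $j$ and $J_i^*$ for the set of jobs on optimal machine $i$.

*First-fit* (FF) considers the jobs in order and puts job $j$ on the lowest-numbered machine whose current load is at most $\lambda_j$. We denote this machine by $\tau(j)$ and say that the machines before it *reject* $j$. Let $FF(I)$ be the number of machines opened, and let $L_q$ be the final load of FF machine $q$. Since loads only grow,

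$$L_q>\lambda_j\qquad\text{whenever } q<\tau(j). \tag{1}$$

## 3. Analysis of Approximation Factors

We begin with unit processing times and then prove the main theorem. The last two subsections concern general instances.

### 3.1. Unit Processing Time

We state the argument with a parameter $\alpha$, so that it can be reused in Section 3.4.

**Lemma 1.** *Let $\alpha$ be a positive integer. Suppose that whenever a machine rejects a job $j$, its load at that moment is at least $d_j/\alpha$. Then $FF(I)\le\alpha\,OPT(I)$.*

*Proof.* Let $L_q(j)$ and $L_i^*(j)$ be the loads that jobs $1,\dots,j$ put on FF machine $q$ and on optimal machine $i$. We show by induction on $j$ that, for every $k$ and every set $K$ of $k$ optimal machines,

$$\sum_{i\in K}L_i^*(j)\le\sum_{q=1}^{\alpha k}L_q(j).$$

This is trivial for $j=0$. Adding job $j$ preserves it if $\tau^*(j)\notin K$ or $\tau(j)\le\alpha k$. Otherwise, machines $\alpha(k-1)+1,\dots,\alpha k$ all reject $j$, so their total load is at least $d_j\ge L^*_{\tau^*(j)}(j)$. Adding the induction hypothesis for $K\setminus\{\tau^*(j)\}$ gives the inequality.

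For $j=n$ and $k=OPT(I)$, the inequality says that the first $\alpha\,OPT(I)$ machines hold all the jobs. ∎

**Theorem 1** ([1, Theorem 1]). *For unit processing times and any fixed order, first-fit finds an optimal schedule in time $O(n^2)$.*

*Proof.* A machine that rejects $j$ has an integer load greater than $d_j-1$, so Lemma 1 applies with $\alpha=1$. Each job is tested on at most $n$ machines. ∎

### 3.2. Monotone Slacks and Non-Increasing Deadlines

**Theorem 2.** *Suppose that the fixed order has (a) non-increasing slacks, (b) non-decreasing slacks, or (c) non-increasing deadlines. Then*

$$FF(I)\le 2\,OPT(I)-1 .$$

*In each of the three classes, equality is attained for every value of $OPT(I)$.*

*Proof.* Let $M=FF(I)$. We may assume that $\tau(n)=M$. Indeed, deleting the jobs after the one that opens machine $M$ preserves $M$ and the hypothesis, and does not increase the optimum.

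Let $m=OPT(I)$. *Mark* job $n$, and mark one longest job on each of the other $m-1$ optimal machines. Let $R_i$ be the total processing time of the unmarked jobs in $J_i^*$, and number the optimal machines so that $R_1\ge\dots\ge R_m$.

**Claim 1.** *If FF machine $q$ rejects a job $j\in J_i^*$, then $R_i<L_q$.*

*Proof.* Since $q<\tau(j)\le\tau(n)$, inequality (1) gives $L_q>\max(\lambda_j,\lambda_n)$. Let $l$ be the last job of $J_i^*$. If $l=n$, then $R_i$ is the start time of job $n$ in the optimal schedule, so $R_i\le\lambda_n$. Otherwise a longest job of $J_i^*$ is marked, and $j\le l\le n$ gives

$$R_i\le d_l-\max(p_l,p_j)\le
\begin{cases}
\lambda_l\le\lambda_j&\text{in case (a)},\\
\lambda_l\le\lambda_n&\text{in case (b)},\\
d_j-p_j=\lambda_j&\text{in case (c)}.
\end{cases}$$

This proves the claim. ∎

Suppose that $M\ge 2m$. Only $m$ jobs are marked, and one of them is on machine $M$. Hence there are FF machines $q_1<\dots<q_m<M$ that hold no marked job. Machine $q_m$ rejects job $n$, so Claim 1 gives $R_m\le R_{\tau^*(n)}<L_{q_m}$.

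Let $k$ be the largest index with $R_k\ge L_{q_k}$, or let $k=0$ if there is none. Then $k<m$. For every $i\le k$ we have $R_i\ge R_k\ge L_{q_k}$, so by Claim 1 no job of $J_i^*$ is placed beyond machine $q_k$. Therefore machines $q_{k+1},\dots,q_m$ hold only unmarked jobs from $J_{k+1}^*,\dots,J_m^*$, and

$$\sum_{i=k+1}^{m}L_{q_i}\le\sum_{i=k+1}^{m}R_i .$$

But $L_{q_i}>R_i$ for every $i>k$, a contradiction. Thus $M\le 2m-1$.

Equality is trivial for $m=1$. For every $r\ge1$, Examples 1 and 2 below have $FF(I)=2r+1$ and $OPT(I)\le r+1$. The upper bound then forces $OPT(I)=r+1$. ∎

The first example is the one from [1]. The second covers class (c), for which [1] does not claim tightness.

**Example 1** (classes (a) and (b)). All jobs have slack $r$. The order begins with $r$ pairs, each a job of length $r$ followed by a unit job. It ends with $r+1$ jobs of length $r+1$. First-fit opens one machine for each pair and one for each final job, which makes $2r+1$.

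For a schedule on $r+1$ machines, put the unit jobs on one machine and each job of length $r$ on its own machine. Then append one final job to every machine.

**Example 2** (class (c)). Let $t_i=2^{r-i}(r+1)$. For $i=1,\dots,r$, round $i$ consists of three jobs with

$$(p,d)=(t_i,2t_i),\quad(1,2t_i),\quad(t_i,2t_i).$$

A job $(1,r+1)$ follows the last round. The deadlines are non-increasing.

In round $i$, first-fit opens two machines, with loads $t_i+1$ and $t_i$. These machines reject all jobs after round $i$, since those jobs have deadlines at most $t_i$. Hence $FF(I)=2r+1$. For a schedule on $r+1$ machines, put the first and third job of each round on a machine of their own, and put the $r+1$ unit jobs on one more machine.

### 3.3. Other Cases

The next two theorems describe first-fit when neither the order nor the processing times are restricted. They are proved in Appendix A. The first contains Theorems 5 and 6 of [1].

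**Theorem 3.** *If $OPT(I)=m$, then $FF(I)\le m(m+1)/2$. In particular, first-fit is a $3/2$-approximation when $m\le2$ and a 2-approximation when $m\le3$.*

The second shows that the assumption on the order cannot be dropped from Theorem 2.

**Theorem 4.** *For every integer $k\ge0$ there is an instance $I_k$ with $2\cdot3^k-2^k$ jobs such that $OPT(I_k)\le2^k$ and $FF(I_k)=2^k(1+k/2)$. Hence the worst-case ratio of first-fit over arbitrary orders is $\Omega(\log n)$.*

### 3.4. Constant Approximation Factor for an Arbitrary Order of Jobs

Call job $j$ *loose* if $p_j\le\lambda_j$, and *tight* otherwise. Scheduling loose and tight jobs on separate machines is a known technique in machine minimization; see Chen, Megow and Schewior [3]. We also use the following classical fact: a partition of a finite partially ordered set into the minimum number of chains can be computed in polynomial time, by Fulkerson's reduction to bipartite matching [5].

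**Theorem 5.** *For every instance $I$, a feasible schedule on at most $4\,OPT(I)$ machines can be computed in polynomial time.*

*Proof.* Let $m=OPT(I)$. Run first-fit on the loose jobs alone. A machine that rejects a loose job $j$ has load greater than $\lambda_j\ge d_j/2$. By Lemma 1, at most $2m$ machines are opened.

For tight jobs, write $a\prec b$ if $a<b$ and $d_a\le\lambda_b$. This relation is transitive because $\lambda_b<d_b$, so it is a strict partial order. Every chain is feasible on one machine: if $a$ finishes on time, then its successor $b$ starts by time $d_a\le\lambda_b$. Compute a minimum chain partition and give each chain a new machine.

It remains to show that $2m$ chains suffice. If $a<b<c$ are tight jobs on one optimal machine, then $p_b>\lambda_b\ge p_a>\lambda_a$. Hence

$$\lambda_c\ge p_a+p_b>p_a+\lambda_a=d_a,$$

so $a\prec c$. Taking alternate jobs therefore splits the tight jobs of each optimal machine into at most two chains. ∎

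## 4. Conclusion

One comparison of loads gives the sharp bound $2\,OPT-1$ for first-fit under non-increasing slacks, non-decreasing slacks, and non-increasing deadlines. For arbitrary orders, first-fit has no constant ratio, although the problem admits a 4-approximation. Among instances with $OPT\le m$, the largest number of machines that first-fit opens lies between $\Omega(m\log m)$ and $m(m+1)/2$. We leave open its exact growth, and whether some other polynomial-time algorithm achieves the factor 2 for all orders.

## Appendix A. Other Cases

### A.1. A Limited Number of Machines

As in the treatment of $OPT=3$ in [1], we choose critical jobs on distinct optimal machines.

*Proof of Theorem 3.* Let $T=m(m+1)/2$, and suppose that some job $c_1$ has $\tau(c_1)>T$. Split the FF machines $T,T-1,\dots,1$, in this order, into consecutive blocks $B_1,\dots,B_m$ with $|B_k|=m-k+1$.

Given $c_1>\dots>c_k$, let $c_{k+1}$ be the last job before $c_k$ that FF places in $B_1\cup\dots\cup B_k$ and that shares its optimal machine with none of $c_1,\dots,c_k$. Stop when there is no such job. This produces *critical* jobs $c_1,\dots,c_K$ on distinct optimal machines, so $K\le m$.

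Fix $k\le K$. The jobs $c_1,\dots,c_k$ lie on FF machines beyond $B_k$, and there are at most $m-k$ other critical jobs. Hence some machine $q_k\in B_k$ holds no critical job. Let

$$X_k=\{j<c_k:\tau(j)=q_k\},\qquad Y_k=\{j<c_k:\tau^*(j)=\tau^*(c_k)\}.$$

Since $q_k$ rejects $c_k$ and the optimal schedule is feasible,

$$\sum_{j\in X_k}p_j>\lambda_{c_k}\ge\sum_{j\in Y_k}p_j. \tag{2}$$

Let $j\in X_k$, and let $s\ge k$ be the largest index with $j<c_s$. As $j$ is not critical, either $s=K$ or $c_{s+1}<j$. In both cases $j$ was not eligible to be $c_{s+1}$. Since $j<c_s$ and $\tau(j)\in B_k$, job $j$ must share its optimal machine with some $c_t$, where $t\le s$. Then $j<c_s\le c_t$, so $j\in Y_t$.

Thus the disjoint sets $X_1,\dots,X_K$ are contained in $Y_1\cup\dots\cup Y_K$. This contradicts the sum of (2) over all $k$. ∎

### A.2. A Lower Bound for Arbitrary Orders

*Proof of Theorem 4.* For integers $0\le s<t$, let $[s,t]$ denote a job with processing time $2^t$ and slack $2^{s+1}-1$. A machine has *level* $t$ if its last job is of the form $[s,t]$, and level 0 if it is empty. In a feasible schedule, a machine of level $t\ge1$ has load between $2^t$ and $2^{t+1}-1$. Consequently, *a job $[s,t]$ can be appended to a machine if and only if the level of that machine is at most $s$.*

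Write $I+h$ for the instance obtained from $I$ by replacing every job $[s,t]$ by $[s+h,t+h]$. Let $I_0$ be the single job $[0,1]$. Given $I_k$, whose endpoints lie between 0 and $H=3^k$, let $I_{k+1}$ consist of four parts in the following order:

1. the instance $I_k$;
2. $2^k$ copies of the job $[0,2H]$;
3. the instance $I_k+2H$;
4. the instance $I_k+H$.

The endpoints of $I_{k+1}$ lie between 0 and $3H$. The numbers of jobs satisfy $n_0=1$ and $n_{k+1}=3n_k+2^k$, so $n_k=2\cdot3^k-2^k$.

By induction, part 1 can be scheduled on $2^k$ machines. Their levels are then at most $H$, so part 4 can follow on the same machines. Likewise, part 2 takes $2^k$ further machines, and part 3 can follow on those. Hence $OPT(I_{k+1})\le2^{k+1}$.

Let $F=FF(I_k)$. First-fit opens $F$ machines in part 1. The jobs of part 2 fit only on empty machines, so they open $2^k$ more, each of level $2H$. All levels are now at most $2H$, so every machine initially acts as an empty one for part 3. First-fit therefore repeats its run on $I_k$ and raises machines $1,\dots,F$ to levels above $2H$.

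At this point every open machine has level at least $2H$ and rejects all of part 4. That part thus opens $F$ new machines, and

$$FF(I_{k+1})=2\,FF(I_k)+2^k .$$

Since $FF(I_0)=1$, it follows that $FF(I_k)=2^k(1+k/2)$. ∎
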